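# The Worst-Case Lasserre Rank of the Stable Set Polytope Lies Between $0.503\alpha$ and $(1-c)\alpha$ for Large $\alpha$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Laurent (2003a) proved that the Lasserre hierarchy reaches the stable set polytope of a graph with stability number $\alpha\ge2$ within $\alpha-1$ steps. We show that this bound can be improved by a constant factor, but that it cannot be halved. For every sufficiently large $\alpha$, some graph needs at least $0.503\alpha$ steps, and no graph needs more than $(1-c)\alpha$ steps, where $c>0$ is a very small absolute constant. The examples come from a knapsack problem with a cardinality bound. They are turned into graphs by a general construction, which approximates the relaxations of any independence system, at all orders at once, without changing the maximum size of an independent set.

**Keywords:** stable set polytope, Lasserre hierarchy, theta body, sum of squares, independence system, knapsack.

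## 1 Introduction

Let $G$ be a graph with stability number $\alpha(G)$, let $\mathrm{ST}(G)$ be its stable set polytope, and let $\mathrm{FR}(G)$ be the relaxation given by the edge inequalities. The method of Lasserre (2001) produces semidefinite relaxations
$$Q_0(\mathrm{FR}(G))\supseteq Q_1(\mathrm{FR}(G))\supseteq\dots\supseteq \mathrm{ST}(G).$$
The *Lasserre rank* of $G$ is the first index $t$ with $Q_t(\mathrm{FR}(G))=\mathrm{ST}(G)$. Write $\rho(k)$ for the largest Lasserre rank of a graph with stability number $k$. Laurent (2003a, Proposition 21) proved that
$$\rho(k)\le k-1\qquad(k\ge2).\tag{1}$$
The principle behind (1) also underlies the decomposition theorem of Karlin, Mathieu and Nguyen (2011); see Stamoulis (2026) for a recent application to stable sets. We ask how far (1) can be improved.

Earlier work suggests two possible answers. The first is that (1) is tight. The corresponding bound $\alpha(G)$ for the $N_+$ operator of Lovász and Schrijver (1991) is attained by line graphs of odd complete graphs (Stephen and Tunçel 1999). Some polytopes in $[0,1]^n$ also need all $n$ steps of the Lasserre hierarchy (Cheung 2007; Kurpisz, Leppänen and Mastrolilli 2017; Au and Tunçel 2018), although these are not edge relaxations of graphs.

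The second is that half as many steps suffice. For the cut polytope of $K_n$, the exact order is $\lceil n/2\rceil$ (Laurent 2003b; Fawzi, Saunderson and Parrilo 2016). A similar halving occurs for the cut polytope of a circuit (Gouveia, Laurent, Parrilo and Thomas 2012). Moreover, the best earlier lower bound on $\rho(k)$ known to us is about $k/2$. It comes from matchings in odd complete graphs (Grigoriev 2001; Potechin 2019).

We show that neither answer is correct. There is an absolute constant $c>0$ such that, for all sufficiently large $k$,
$$0.503\,k\ \le\ \rho(k)\ \le\ (1-c)\,k.\tag{2}$$
We have not optimized the constants; the proof gives $c=2^{-43}$. The graphs for the lower bound are obtained with the help of a compactness argument, and we do not estimate their size.

Section 2 describes the relaxations for general independence systems and shows that half of the clique cover number is always a sufficient order. Section 3 shows that graphs can imitate the relaxations of any independence system without increasing $\alpha$. Section 4 proves the lower bound in (2) by analysing a knapsack inequality. Section 5 proves the upper bound, for all independence systems.

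## 2 The relaxations of an independence system

An *independence system* on a finite set $V$ is a family $\Delta$ of subsets of $V$ that contains the singletons and is closed under taking subsets. Let $\alpha(\Delta)$ be the largest size of a member, and let $P(\Delta)$ be the convex hull of the incidence vectors of the members.

For $T\subseteq V$, let $x^T(S)$ be $1$ if $T\subseteq S$ and $0$ otherwise, and put $x_v:=x^{\{v\}}$. The functions $x^T$ $(T\in\Delta)$ form a basis of $\mathbb R^\Delta$. A vector-valued function $F$ on $\Delta$ has *degree at most $r$* if $F=\sum_{|T|\le r}x^TF_T$ for some vectors $F_T$. Real functions of degree at most one are called *affine*.

Let $\Sigma_r(\Delta)$ be the cone of functions $\|F\|^2$, where $F$ has degree at most $r$ and takes values in a Euclidean space, for instance $\mathbb C$. This cone is closed, as it is generated by the compact set of squares $f^2$ with $\deg f\le r$ and $\sum_Sf(S)^2=1$. A linear functional $L$ on $\mathbb R^\Delta$ is *$r$-positive* if it is nonnegative on $\Sigma_r(\Delta)$. For $r\ge1$, the set
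$$\mathrm{TH}_r(\Delta):=\{(L(x_v))_{v\in V}\mid L\text{ is $r$-positive},\ L(1)=1\}$$
is the *theta body* of order $r$ (Gouveia, Parrilo and Thomas 2010). It lies between $P(\Delta)$ and $[0,1]^V$, and it equals $P(\Delta)$ for $r\ge\alpha(\Delta)$.

When $\Delta$ consists of the stable sets of $G$, we write $\mathrm{TH}_r(G)$. By Lemma 20 of Laurent (2003a), for $t\ge1$ the relaxation $Q_t(\mathrm{FR}(G))$ is defined by the conditions $y_\emptyset=1$, $(y_{I\cup J})_{|I|,|J|\le t+1}\succeq0$, and $y_I=0$ for nonstable $I$. Taking $y_I=L(x^I)$ gives
$$Q_t(\mathrm{FR}(G))=\mathrm{TH}_{t+1}(G)\qquad(t\ge1).\tag{3}$$

The following duality is standard.

**Lemma 1.** *An affine function $g$ is nonnegative on $\mathrm{TH}_r(\Delta)$ if and only if $g\in\Sigma_r(\Delta)$.*

PROOF. Sufficiency is clear. If $g\notin\Sigma_r(\Delta)$, some $r$-positive $L$ has $L(g)<0$. Add a small positive multiple of evaluation at $\emptyset$ to make $L(1)>0$, and normalize. ∎

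We also use the classical formula (cf. Schoenberg 1938)
$$|g|=\frac1\pi\int_0^\infty|1-e^{\mathrm i\theta g}|^2\,\frac{d\theta}{\theta^2}\qquad(g\in\mathbb R).\tag{4}$$

**Proposition 2.** *Suppose that $V$ has a partition $V_1\cup V_2$ such that every member of $\Delta$ has at most $r$ elements in each part. Then $\mathrm{TH}_r(\Delta)=P(\Delta)$. In particular, $\mathrm{TH}_{\lceil m/2\rceil}(G)=\mathrm{ST}(G)$ if the vertices of $G$ can be covered by $m$ cliques.*

PROOF. Let $g$ be affine and nonnegative on $\Delta$. Write $g=g_1+g_2$, where $g_j$ depends only on $S\cap V_j$. Every function of $S\cap V_j$ has degree at most $r$. Hence
$$|1-e^{\mathrm i\theta g}|^2=|e^{-\mathrm i\theta g_1}-e^{\mathrm i\theta g_2}|^2\in\Sigma_r(\Delta).$$
By (4), $g\in\Sigma_r(\Delta)$. ∎

An example that needs order substantially above $\alpha/2$ must therefore defeat every partition of the ground set.

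## 3 From independence systems to graphs

### 3.1 Preliminary results

All random variables in this section take finitely many values. The *maximal correlation* of $X$ and $Y$ is the least $\varepsilon\ge0$ such that
$$|\mathrm{Cov}(f(X),f'(Y))|\le\varepsilon\sqrt{\mathrm{Var}f(X)\,\mathrm{Var}f'(Y)}$$
for all real $f,f'$.

If $(X,Y)$ is a uniformly random edge of a biregular bipartite graph, this number is the ratio of the second to the first singular value of the biadjacency matrix. In particular,
$$\text{edge density at least }1-\gamma\quad\Longrightarrow\quad\text{maximal correlation at most }\gamma/(1-\gamma).\tag{5}$$
To see this, subtract the biadjacency matrix from the all-ones matrix.

A family $(X_i)_{i\in S}$ is *$\varepsilon$-product* if the following holds for all $W\subseteq S$ and distinct $i,j\notin W$: conditionally on any value of $X_W$, the variables $X_i$ and $X_j$ have maximal correlation at most $\varepsilon$. This property passes to subfamilies and to unions of independent families.

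Let $H_W$ be the orthogonal complement of $\sum_{W'\subsetneq W}L^2(X_{W'})$ in $L^2(X_W)$. It depends only on the law of $X_W$. By induction, $L^2(X_T)=\sum_{W\subseteq T}H_W$.

The next lemma is a form of the approximate Efron–Stein decomposition; see Dikstein, Dinur, Filmus and Harsha (2018) and Gur, Lifshitz and Liu (2022). We include its short proof.

**Lemma 3.** *Let $(X_i)_{i\in S}$ be $\varepsilon$-product, with $|S|\le k$.*

(i) *For disjoint $I,J,W\subseteq S$, the maximal correlation of $X_I$ and $X_J$, given any value of $X_W$, is at most $|I||J|\varepsilon$.*

(ii) *If $f_W\in H_W$ for $W\subseteq S$, then*
$$\Big|\,\big\|\textstyle\sum_Wf_W\big\|^2-\sum_W\|f_W\|^2\Big|\le k^22^k\varepsilon\sum_W\|f_W\|^2 .$$

PROOF. (i) Work conditionally on $X_W$. For $i\in I$ and functions $f$ of $X_I$ and $f'$ of $X_J$,
$$\mathrm{Cov}(f,f')=\mathbb E\,\mathrm{Cov}(f,f'\mid X_i)+\mathrm{Cov}(\mathbb E[f\mid X_i],f').$$
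The claim follows by Cauchy–Schwarz and induction on $|I|+|J|$, exchanging $I$ and $J$ when $|I|=1$.

(ii) If $W'\subsetneq W$, then $f_W\perp f_{W'}$. If $W$ and $W'$ are incomparable, both functions have conditional mean zero given $X_{W\cap W'}$. Part (i) then gives $|\langle f_W,f_{W'}\rangle|\le k^2\varepsilon\|f_W\|\|f_{W'}\|$. Sum over all pairs. ∎

### 3.2 Excluding one set by pairwise conditions

We need a pairwise condition that $m$ objects can never satisfy, but that $m-1$ nearly independent objects can. As in the orthogonality graphs of Alon and Krivelevich (1997), the obstruction is a dimension count.

**Lemma 4.** *For $m\ge2$ and $\varepsilon>0$ there is a finite set $\mathcal Z_m$ with a symmetric irreflexive relation, called compatibility, such that:*

(i) *no $m$ elements are pairwise compatible;*

(ii) *there is an exchangeable $\varepsilon$-product sequence $Z_1,\dots,Z_{m-1}$ of random elements that are always pairwise compatible.*

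PROOF. Let $q$ be a large prime and put $n:=4(m-1)$. Let $\mathcal Z_m$ consist of the pairs
$$(A,B)\in\mathbb F_q^{(n+3)\times4}\times\mathbb F_q^{4\times(n+3)}\quad\text{with }BA=I_4.$$
Call $(A,B)$ and $(A',B')$ compatible if $BA'=B'A=0$. From $m$ pairwise compatible pairs we would obtain a factorization of $I_{4m}$ through dimension $n+3=4m-1$. This proves (i).

Choose $Y\in GL_{n+3}(\mathbb F_q)$ uniformly. For $i\le n$, let $a_i$ be column $i$ of $Y$ and $b_i$ row $i$ of $Y^{-1}$. Grouping the indices in fours gives an exchangeable sequence of $m-1$ compatible pairs. By Lemma 3(i), it suffices to show that the $2n$ variables $a_i,b_i$ form an $O(q^{-1/2})$-product family.

Let $I,J\subseteq[n]$. We claim that $(a_I,b_J)$ is uniform on the tuples in which $a_I$ is linearly independent, $b_J$ is linearly independent, and $b_ja_i=\delta_{ij}$. The law is uniform on an orbit of $GL_{n+3}$, so we only need to see that each such tuple occurs. First choose $a_j$ for $j\in J\setminus I$ with the required products against $b_J$. Then extend $a_{I\setminus J}$ to a basis of $\bigcap_{j\in J}\ker b_j$, indexed by $[n+3]\setminus J$. These vectors are the columns of a suitable $Y$.

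Now condition on $(a_I,b_J)$. A further column $a_i$ is uniform on
$$\mathcal A=\tilde{\mathcal A}\setminus\mathrm{span}(a_I),\qquad \tilde{\mathcal A}:=\{a\mid b_ja=\delta_{ij}\ (j\in J)\}.$$
Since $\mathcal A$ is nonempty, $|\mathcal A|\ge(1-1/q)|\tilde{\mathcal A}|$. The analogous statement holds for a further row, with sets $\mathcal B\subseteq\tilde{\mathcal B}$. Two further variables form a uniformly random edge of a bipartite graph. This graph is biregular, because the stabilizer of $(a_I,b_J)$ is transitive on each side.

Suppose that both variables are columns. Conditioning on one of them does not change the affine space of the other. So the edge density is at least $1-1/q$, and (5) applies. The case of two rows is the same.

Suppose finally that the variables are $a_i$ and $b_j$. The biadjacency matrix $T$ on $\mathcal A\times\mathcal B$ has entries $q^{-1}\sum_\chi\chi(ba-\delta_{ij})$, where $\chi$ runs over the additive characters of $\mathbb F_q$. The pairing between the direction spaces of $\tilde{\mathcal A}$ and $\tilde{\mathcal B}$ has some rank $p\ge3$. Indeed, these spaces contain the last three columns of $Y$ and the last three rows of $Y^{-1}$, respectively.

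For $\chi\neq1$, consider the matrix $(\chi(ba))$ on $\tilde{\mathcal A}\times\tilde{\mathcal B}$. Up to row and column factors of modulus one, it is the Kronecker product of the character table of $\mathbb F_q^p$ with an all-ones matrix. Its norm is therefore $q^{-p/2}(|\tilde{\mathcal A}||\tilde{\mathcal B}|)^{1/2}$. So $T$ differs from the constant matrix with entries $1/q$ by at most $2q^{-3/2}(|\mathcal A||\mathcal B|)^{1/2}$ in operator norm. The maximal correlation is at most $2/(\sqrt q-2)$. ∎

### 3.3 The construction

**Theorem 5.** *Let $\Delta$ be an independence system on $V$ and let $\varepsilon>0$. There is a graph $G$ with $\alpha(G)=\alpha(\Delta)$, whose vertices are partitioned into cliques $C_v$ $(v\in V)$, such that the linear map $\mathrm{pr}(y):=(\sum_{u\in C_v}y_u)_{v\in V}$ has the following properties.*

(i) $\mathrm{pr}(\mathrm{ST}(G))=P(\Delta)$.

(ii) *For every $r\ge1$, the set $\mathrm{pr}(\mathrm{TH}_r(G))$ is contained in $\mathrm{TH}_r(\Delta)$ and comes within distance $\varepsilon$ of each of its points.*

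PROOF. A *circuit* is a minimal subset of $V$ outside $\Delta$. We apply Lemma 4 with a small parameter $\varepsilon'$. The vertices in $C_v$ are the pairs $(v,\lambda)$, where $\lambda$ assigns an element $\lambda_M\in\mathcal Z_{|M|}$ to each circuit $M\ni v$. For $v\ne v'$, the vertices $(v,\lambda)$ and $(v',\lambda')$ are nonadjacent exactly when $\lambda_M$ and $\lambda'_M$ are compatible for all circuits $M\supseteq\{v,v'\}$. By Lemma 4(i), each stable set projects bijectively onto a member of $\Delta$.

Conversely, let $S\in\Delta$. Independently for each circuit $M$, assign distinct terms of the sequence in Lemma 4(ii) to the at most $|M|-1$ elements of $S\cap M$. This gives random vertices $X_v\in C_v$ $(v\in S)$ that form a stable set $\tilde S$. Hence $\alpha(G)=\alpha(\Delta)$ and (i) holds.

By exchangeability, the law of $X_W$ is the same for all $S\supseteq W$. So the space $H_W$ depends only on $W$. By Lemma 3(i), the family $(X_v)_{v\in S}$ is $O(\varepsilon')$-product, with a constant depending only on $\Delta$.

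The substitution $x_v\mapsto\sum_{u\in C_v}x_u$ does not increase degrees. This proves the containment in (ii).

For the approximation, let $F$ be a real function of degree at most $r$ on the stable sets of $G$. Then
$$F(\tilde S)=\sum_{T\subseteq S,\ |T|\le r}F_T(X_T),$$
where the functions $F_T$ do not depend on $S$. Fix decompositions $F_T=\sum_{W\subseteq T}F_{T,W}$ with $F_{T,W}\in H_W$. Put
$$\Phi_W:=\sum_{T\supseteq W,\ |T|\le r}x^TF_{T,W},\qquad \Theta:=\sum_{W\in\Delta}\|\Phi_W\|^2.$$
Then $\Theta\in\Sigma_r(\Delta)$. By Lemma 3(ii),
$$(1-\eta)\Theta(S)\le\mathbb E\,F(\tilde S)^2\le(1+\eta)\Theta(S)\qquad(S\in\Delta),\tag{6}$$
where $\eta=O(\varepsilon')$ does not depend on $F$.

Now let $L(f)=\sum_S\mu_Sf(S)$ be $r$-positive, with $L(1)=1$. Define a functional for $G$ by
$$\tilde L(F):=\sum_{\mu_S>0}\frac{\mu_S}{1-\eta}\,\mathbb EF(\tilde S)+\sum_{\mu_S<0}\frac{\mu_S}{1+\eta}\,\mathbb EF(\tilde S).$$
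By (6), $\tilde L(F^2)\ge L(\Theta)\ge0$ whenever $\deg F\le r$. As $\varepsilon'\to0$, we have $\tilde L(1)\to1$ and $\tilde L(\sum_{u\in C_v}x_u)\to L(x_v)$.

Apply this to a finite $\varepsilon/2$-net of each of the bounded sets $\mathrm{TH}_r(\Delta)$ with $r<\alpha(\Delta)$. The remaining orders are covered by (i). ∎

**Example 6.** Let $\Delta$ consist of the proper subsets of $[m]$, and let $2\le 2r<m$. The functional with $L(x^T)=1$ for all $T\in\Delta$ sends $(\sum_{|T|\le r}f_Tx^T)^2$ to $(\sum_Tf_T)^2$. So the all-ones vector lies in $\mathrm{TH}_r(\Delta)\setminus P(\Delta)$. By Theorem 5, the order $\lceil m/2\rceil$ in Proposition 2 cannot be lowered.

## 4 The lower bound

Take $N\ge k$ copies of an item of each of the weights $0,1,\dots,2N$. Let $\Delta_{k,N}$ consist of the sets $S$ of at most $k$ items with total weight $w(S)\le kN$. For $k\ge2$, this is an independence system with $\alpha(\Delta_{k,N})=k$.

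**Theorem 7.** *Let $k$ be sufficiently large and let $r:=\lceil0.503k\rceil$. If $N$ is sufficiently large in terms of $k$, then $kN-w(S)\notin\Sigma_r(\Delta_{k,N})$.*

**Corollary 8.** *For every sufficiently large $k$, some graph with stability number $k$ has Lasserre rank at least $0.503k$.*

PROOF. By Lemma 1, a point of $\mathrm{TH}_r(\Delta_{k,N})$ violates the knapsack inequality. Theorem 5, with small $\varepsilon$, gives a graph with $\alpha(G)=k$ and $\mathrm{TH}_r(G)\ne\mathrm{ST}(G)$. By (3), its rank is at least $r$. ∎

The rest of this section proves Theorem 7. Fix a large $k$ and put
$$s:=k-r=\lfloor0.497k\rfloor,\qquad d:=k-2s=0.006k+O(1).$$
Suppose, for a contradiction, that $kN-w(S)\in\Sigma_r(\Delta_{k,N})$ for infinitely many $N$.

We first show that a certificate must resemble the one in Proposition 2, summed over all ways of choosing the two halves. On typical sets of items, these contributions fall into about $2^k$ orthogonal components. On sets with many items of equal weight, exponentially many contributions coincide. The certificate must have the same norm in both situations, and this will be impossible.

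### 4.1 Passing to the limit

For $z\in\mathbb Z^k$ write $z(A):=\sum_{i\in A}z_i$ and $\sigma(z):=z([k])$. Put
$$\mathbb H:=\{z\mid\sigma(z)\ge0\},\qquad\mathbb H_1:=\{z\mid\sigma(z)=1\}.$$
Let $W\subseteq[k]$. A real function on $\mathbb Z^k$ is *$W$-basic* if it does not depend on $z_B$, for some $s$-element set $B\subseteq[k]\setminus W$. A map $\Phi$ from $\mathbb H$ to a real Hilbert space is *$W$-admissible* if it satisfies the following two conditions.

(A1) $\|\Phi(z)\|^2\le\sigma(z)$ for all $z\in\mathbb H$.

(A2) $\Phi$ satisfies every finite linear relation $\sum_{z\in\mathbb H}c_z\Phi(z)=0$ that all $W$-basic functions satisfy.

**Lemma 9.** *There are $W$-admissible maps $F_W$ $(W\subseteq[k])$ such that $\sum_W\|F_W(z)\|^2=\sigma(z)$ on $\mathbb H$, and each $F_W$ is invariant under permutations of the coordinates outside $W$.*

PROOF. Write $kN-w(S)=\|F(S)\|^2$ with $\deg F\le r$. Let $X_1,\dots,X_k$ be uniformly random distinct elements of $[N]$. By (5), this family is $1/(N-k+1)$-product. For large $N$, Lemma 3(ii) shows that the sum of its spaces $H_W$ is direct.

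For $z\in\mathbb H\cap[-N,N]^k$, let $S(z,X)$ consist of copy number $X_i$ of the weight $N-z_i$, for $i\in[k]$. Then $\|F(S(z,X))\|^2=\sigma(z)$. Let $F_W^N(z)$ be the $H_W$-component of $X\mapsto F(S(z,X))$, taken coordinatewise. By Lemma 3(ii),
$$\sum_W\|F_W^N(z)\|^2\to\sigma(z)\qquad(N\to\infty).$$

We can write $F(S(z,X))=\sum_{|T|\le r}F_T(z_T,X_T)$, with $T\subseteq[k]$. Only sets $T\supseteq W$ contribute to $F^N_W$. So on its domain $F_W^N$ is a linear combination of $W$-basic functions, with vector coefficients.

Permuting the coordinates of $z$ and $X$ simultaneously leaves $S(z,X)$ unchanged. A permutation that fixes $W$ pointwise permutes the spaces $H_{W'}$ and acts as the identity on $H_W$. By uniqueness of the components, it leaves $F_W^N$ invariant.

Pass to a subsequence along which all inner products $\langle F_W^N(z),F_W^N(z')\rangle$ converge. Each limit kernel is positive semidefinite, so it is the Gram kernel of a map $F_W$ into a Hilbert space. Norms and finite linear relations are determined by Gram kernels, so the required properties pass to the limit. ∎

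In Sections 4.2 and 4.3 we fix $W$, put $I:=[k]\setminus W$, and let $f=f_W$ be the restriction of $F_W$ to $\mathbb H_1$. Note that $\|f(z)\|\le1$.

### 4.2 The form of a certificate

Let $\partial_h\Phi(z):=\Phi(z+h)-\Phi(z)$. For a pair $i<j$ put $\partial_{ij}:=\partial_{e_i-e_j}$, and for a graph $\Gamma$ on $I$ put $\partial_\Gamma:=\prod_{ij\in E(\Gamma)}\partial_{ij}$.

For a partition $\pi$ of $I$, let $\Gamma_\pi$ be the complete multipartite graph whose parts are the blocks of $\pi$. A block is *large* if it has at least $s$ elements.

**Lemma 10.** *Let $\Phi$ be $W$-admissible, let $\pi$ have at most one large block, and put $\Psi:=\partial_{\Gamma_\pi}\Phi$. If $\partial_{ij}\Psi=0$ whenever $i$ and $j$ lie in the same block, then $\Psi=0$.*

PROOF. The operator $\partial_{\Gamma_\pi}$ annihilates every function that does not depend on $z_B$, unless $B$ lies inside a block. If there is no large block, (A2) gives $\Psi=0$.

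Otherwise let $A$ be the large block. Then $\partial_{\Gamma_\pi}\prod_{i\in A}\partial_{e_i}$ annihilates all $W$-basic functions, so $\prod_{i\in A}\partial_{e_i}\Psi=0$ on $\mathbb H$. Fix $j\in A$. By the hypothesis, this equation says that $\partial_{e_j}^{|A|}\Psi=0$.

Thus, when $\sigma(z)=0$, the vector $\Psi(z+ne_j)$ is a polynomial in the integer $n\ge0$. By (A1), its norm is $O(\sqrt n)$ and it vanishes at $n=0$. So it is identically zero. Every point of $\mathbb H$ has the form $z+ne_j$. ∎

Recall that every abelian group has an *invariant mean*: a positive, translation-invariant linear functional on the bounded real functions that sends $1$ to $1$. The mean of a bounded map into a Hilbert space is defined through its inner products with fixed vectors. The use of means in the next proof is familiar from decompositions into periodic functions (cf. Laczkovich and Révész 1990).

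Let $\mathcal P$ be the set of ordered pairs $(A,B)$ of disjoint $s$-element subsets of $I$. For such a pair put $U:=I\setminus(A\cup B)$, so that $|U|\le d$. Let $\langle z_U\rangle$ be the multiset of entries of $z_U$.

**Lemma 11.** *There is a bounded map $\psi$ such that*
$$f(z)=\sum_{(A,B)\in\mathcal P}\psi\big(z_W,\langle z_U\rangle,z(A)\big)\qquad(z\in\mathbb H_1),\tag{7}$$
*and the terms for $(A,B)$ and $(B,A)$ are equal.*

PROOF. We first claim that $\partial_\Gamma F_W=0$ whenever $\Gamma$ has no two disjoint stable sets of size $s$. Take an edge-maximal counterexample $\Gamma$ and put $\Psi:=\partial_\Gamma F_W\neq0$.

By maximality, $\partial_{ij}\Psi=0$ for each nonedge $ij$. Let $\pi$ be the partition into connected components of the complement of $\Gamma$. Then $\partial_{ij}\Psi=0$ for all $i,j$ in the same block.

Suppose such a pair $ij$ were an edge of $\Gamma$. Then $\Psi':=\partial_{\Gamma-ij}F_W$ would satisfy $\partial_{ij}^2\Psi'=0$. On each line in direction $e_i-e_j$ it would be affine and bounded, hence constant. This would give $\Psi=\partial_{ij}\Psi'=0$.

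So $\Gamma=\Gamma_\pi$, and $\pi$ has at most one large block. Lemma 10 now gives $\Psi=0$, which proves the claim.

Enumerate $\mathcal P$ as $(A_p,B_p)$, $p=1,\dots,n$. Let $\Lambda_p$ be the lattice generated by the vectors $e_i-e_j$ with $\{i,j\}\subseteq A_p$ or $\{i,j\}\subseteq B_p$. For $h\in\Lambda_p$, the operator $\partial_h$ lies in the ideal generated by the corresponding $\partial_{ij}$, in the ring generated by the translations preserving $\sigma$. The claim therefore gives
$$\partial_{h_1}\cdots\partial_{h_n}f=0\qquad\text{for all }h_1\in\Lambda_1,\dots,h_n\in\Lambda_n.$$

Let $M_p$ average translates over $\Lambda_p$ with an invariant mean. This operator commutes with translations. Taking means over $h_1,\dots,h_n$ in turn gives $(1-M_n)\cdots(1-M_1)f=0$. Hence
$$f=\sum_{p=1}^nM_p(1-M_{p-1})\cdots(1-M_1)f.$$
The $p$-th term is bounded and $\Lambda_p$-invariant. On $\mathbb H_1$ it therefore depends only on $z_W$, $z_U$ and $z(A_p)$.

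Finally, average this decomposition over the permutations of $I$, which fix $f$, and over the exchange of $A$ and $B$. This gives (7). ∎

Fix an invariant mean $\mathfrak m$ on $\mathbb H_1$, which is a coset of the lattice $\{\sigma=0\}$. Consider the bounded maps from $\mathbb H_1$ to the target space of $f$, with the seminorm
$$\|\phi\|_{\mathcal K}:=\big(\mathfrak m_z\|\phi(z)\|^2\big)^{1/2}.$$
Factoring out null vectors and completing gives a Hilbert space $\mathcal K$. Translations act on it as commuting orthogonal operators.

Let $\Pi_{ij}$ be the orthogonal projection onto $\ker\partial_{ij}$. These projections commute with each other and with translations. For a partition $\pi$ of $I$, put
$$\Pi_\pi:=\prod_{ij\notin E(\Gamma_\pi)}\Pi_{ij}\prod_{ij\in E(\Gamma_\pi)}(1-\Pi_{ij}),$$
the products being over pairs in $I$. A vector fixed by the translations $e_i-e_j$ and $e_j-e_l$ is also fixed by $e_i-e_l$. So the $\Pi_\pi$ are mutually orthogonal projections with sum $1$.

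**Lemma 12.** *If $\pi$ has at most one large block, then $\Pi_\pi f=0$.*

PROOF. Fix $z^0\in\mathbb H_1$ and define $\Phi:\mathbb H\to\mathcal K$ by
$$\Phi(y):=\Pi_\pi\big[z\mapsto F_W(y+z-z^0)\big].$$
This map satisfies (A1). It also satisfies (A2), because translates of $W$-basic functions are $W$-basic. Moreover, $\partial_{ij}\Phi=0$ when $i$ and $j$ lie in the same block.

Lemma 10, evaluated at $y=z^0$, gives $\partial_{\Gamma_\pi}\Pi_\pi f=0$. Each factor of $\partial_{\Gamma_\pi}$ maps the range of $\Pi_\pi$ injectively into itself. Hence $\Pi_\pi f=0$. ∎

Since $3s>k$, no partition has three large blocks. For disjoint $A^*,B^*\subseteq I$ of size at least $s$, let $\Pi_{A^*,B^*}$ be the sum of the $\Pi_\pi$ over the partitions having $A^*$ and $B^*$ as blocks. Use the same mean $\mathfrak m$ for every $W$. Lemmas 9 and 12 then give
$$1=\sum_W\ \sum_{\{A^*,B^*\}}\|\Pi_{A^*,B^*}f_W\|_{\mathcal K}^2.\tag{8}$$

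### 4.3 Merging coordinates

We bound each term of (8) by comparing $f(z)$ with values of $f$ at points having many zero coordinates.

**Lemma 13.** *For $k$ sufficiently large, $\|\Pi_{A^*,B^*}f\|_{\mathcal K}\le e^{-0.38k}$.*

PROOF. Write $\Pi:=\Pi_{A^*,B^*}$, $|A^*|=s+a$ and $|B^*|=s+b$, so that $a+b\le d$. Put $C:=I\setminus(A^*\cup B^*)$ and $\ell:=\lfloor s/4\rfloor$.

Choose disjoint four-element groups $A_1,\dots,A_\ell\subseteq A^*$ and $B_1,\dots,B_\ell\subseteq B^*$, each with a designated leader. For $J\subseteq[\ell]$, obtain $z^J$ from $z$ by *merging* the groups $A_p$ and $B_p$ for all $p\in J$. Here the leader receives the sum of its group, and the other three coordinates become zero.

Let $Z$ be the set of coordinates made zero. With $j:=|J|$ and $q:=3j$, we have $|Z\cap A^*|=|Z\cap B^*|=q$. Put $f^J(z):=f(z^J)$. Merging preserves $\sigma$, so $\|f^J\|_{\mathcal K}\le1$.

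*The surviving terms.* Substitute $z^J$ in (7). The term for $(A,B)$ is invariant under $z\mapsto z+e_i-e_{i'}$ whenever $i,i'\in A\setminus Z$ or $i,i'\in B\setminus Z$.

Suppose that $\Pi$ does not annihilate this term. If one of $A\setminus Z$, $B\setminus Z$ meets $A^*$, it must then be contained in $A^*$. The same holds for $B^*$. Both $A^*\setminus Z$ and $B^*\setminus Z$ have at least $s/4>d\ge|U|$ elements, so both meet $A\cup B$. Hence exactly one of the two orderings of the pair satisfies
$$A\setminus Z\subseteq A^*,\qquad B\setminus Z\subseteq B^*.\tag{9}$$
So $\Pi f^J$ is twice the projection of the sum of the terms satisfying (9).

*Counting equal terms.* Group these terms according to $R:=(U\cap(A^*\cup B^*))\setminus Z$. Put $r_1:=|R\cap A^*|$ and $r_2:=|R\cap B^*|$. Given $R$, it remains to distribute $Z$ among $A$, $B$ and $U$. This requires $|R|\le a+b$, and the number of ways is
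$$\frac{(2q)!}{(q-a+r_1)!\,(q-b+r_2)!\,(a+b-|R|)!}
=\frac{(2q)!}{(q+a)!\,(q+b)!}\cdot\frac{(q+b)_{a+b-r_1}\,(q+a)_{a+b-r_2}}{(a+b-|R|)!}.\tag{10}$$
Here $(x)_n:=x(x-1)\cdots(x-n+1)$. If $q-a+r_1$ or $q-b+r_2$ is negative, there are no such distributions, and the right side vanishes as well.

All terms with the same $R$ are equal to the function
$$\psi_{R,J}(z):=\psi\big(z_W,\ \langle z_C,z^J_R,0,\dots,0\rangle,\ z(A^*)-z^J(R\cap A^*)\big),$$
where $a+b-|R|$ zeros are listed. Set $\psi_{R,J}:=0$ if $R$ meets $Z$. We may then sum over all $R\subseteq A^*\cup B^*$ with $|R|\le a+b$, a range that does not depend on $J$.

*A polynomial in $j$.* The function $\psi_{R,J}$ depends on $J$ only through the membership of at most $|R|$ indices, namely those whose groups meet $R$. Let $\mathbb E_j$ denote the average over the $j$-element sets $J$. The probability that $J$ contains $n$ given indices is $(j)_n/(\ell)_n$. So $\mathbb E_j\psi_{R,J}$ is a polynomial in $j$ of degree at most $|R|$, by the symmetrization argument of Minsky and Papert (1969).

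The last fraction in (10) has degree $2(a+b)-|R|$ in $j$. Consequently,
$$\beta(j):=\frac{\binom{q+a}{a}\binom{q+b}{b}}{\binom{2q}{q}}\ \mathbb E_j\,\Pi f^J\qquad(j=0,\dots,\ell)$$
is a $\mathcal K$-valued polynomial of degree at most $2d$, and $\beta(0)=\Pi f$.

We have $\binom{q+a}a\binom{q+b}b\le\binom{2q+a+b}{a+b}\le\binom kd$ and $\binom{2q}q\ge4^q/k$. Thus
$$\|\beta(j)\|_{\mathcal K}\le k\binom kd64^{-j}.$$

*Extrapolation.* Interpolate $\beta$ at the nodes $\ell-i$, for $i=0,\dots,2d$; these are positive since $2d<\ell$. The Lagrange coefficient of the node $\ell-i$ at zero has absolute value at most $\ell^{2d}/(i!\,(2d-i)!)$. Therefore
$$\|\Pi f\|_{\mathcal K}\le k\binom kd\,64^{-\ell}\,\frac{(65\ell)^{2d}}{(2d)!}.$$
Here $d=0.006k+O(1)$ and $\ell=0.12425k+O(1)$. For large $k$, this gives
$$\binom kd\le e^{0.037k},\qquad 64^{-\ell}\le e^{-0.516k},\qquad\frac{(65\ell)^{2d}}{(2d)!}\le\Big(\frac{65e\ell}{2d}\Big)^{2d}\le e^{0.091k}.$$
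So $\|\Pi f\|_{\mathcal K}\le ke^{-0.388k}\le e^{-0.38k}$. ∎

PROOF OF THEOREM 7. A triple $(W,A^*,B^*)$ is determined by two sets: the complement of $A^*\cup B^*$, which has at most $d$ elements, and $W\cup A^*$. So for large $k$ the sum (8) has at most
$$2^k\sum_{i\le d}\binom ki\le e^{0.74k}$$
terms. By Lemma 13, each is at most $e^{-0.76k}$. This gives $1\le e^{-0.02k}$, a contradiction. ∎

## 5 The upper bound

Let $\Omega$ be the family of all subsets of $V$ with at most $k$ elements.

**Theorem 14.** *Let $c:=2^{-43}$. There is $k_0$ such that, for all $k\ge k_0$, every finite set $V$ and every affine function $g$, we have $|g|\in\Sigma_{k-\lceil ck\rceil}(\Omega)$.*

**Corollary 15.** *If $\alpha(\Delta)=k\ge k_0$, then $\mathrm{TH}_{k-\lceil ck\rceil}(\Delta)=P(\Delta)$. In particular, $\rho(k)\le(1-c)k$ for all sufficiently large $k$.*

PROOF. If $g$ is nonnegative on $\Delta$, restrict the certificate for $|g|$ to $\Delta$. Then apply Lemma 1 and (3). ∎

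Throughout this section, put
$$s:=\lceil ck\rceil,\qquad M:=2^{10},\qquad\eta:=\frac1{16M}=2^{-14},\qquad a:=\frac\eta{128}=2^{-21}.$$
Let $\mathbb T$ be the unit circle. For $p:V\to\mathbb C$ write $p^S:=\prod_{v\in S}p(v)$. By (4), it suffices to prove that
$$|1-\gamma_0u^S|^2\in\Sigma_{k-s}(\Omega)\qquad\text{for all }u:V\to\mathbb T,\ \gamma_0\in\mathbb T.\tag{11}$$
Fix $u$. We first construct approximate certificates, and then remove the error by a maximum principle.

### 5.1 Product functions and multipliers

Adjoin a new element $0$ to $V$, and put $u(0):=1$. For $\varphi:V\cup\{0\}\to\mathbb C$ and $R\subseteq V$ with $|R|\le m$, define
$$[\varphi]_m(R):=\varphi(0)^{m-|R|}\varphi^R.$$
For $F:\Omega\to\mathbb C$, let $\|F\|_*$ be the infimum of $\sum_j|c_j|$ over the representations $F=\sum_jc_j[\varphi_j]_k$ with $|\varphi_j|\le1$ pointwise. These product functions span $\mathbb C^\Omega$, and $\|\cdot\|_*$ is a submultiplicative norm.

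Given a partition $V=V_1\cup\dots\cup V_M$, put $\mathbf n(S):=(|S\cap V_j|)_j$. Suppose that $|p|+|\psi|\le\kappa$ on $V$ and $|\psi(0)|\le\kappa$. Then, for each count vector $\mathbf m$,
$$\Big\|\,S\mapsto\sum_{U\subseteq S,\ \mathbf n(U)=\mathbf m}p^U\,[\psi]_{k-|U|}(S\setminus U)\Big\|_*\le\kappa^k.\tag{12}$$
Indeed, this function is the coefficient of $\xi^{\mathbf m}$ in $[\psi+\sum_j\xi_jp1_{V_j}]_k$, which is extracted by a Fourier average over $\xi\in\mathbb T^M$. Taking $p=1$ and $\psi=1_{\{0\}}$ shows that
$$\|F\|_*\le(k+1)^M\max|F|\quad\text{if $F(S)$ depends only on }\mathbf n(S).\tag{13}$$

A complex function $h$ on the sets of size at most $m$ is an *$m$-multiplier* if both $h(R)$ and $u^Rh(R)$ have degree at most $m-s$. The $m$-multipliers form a vector space. If $h$ is a $(k-|U|)$-multiplier, then $S\mapsto x^U(S)h(S\setminus U)$ is a $k$-multiplier.

Call $\varphi$ *aligned* if $|\varphi|\le1$ and there are $\lambda,\lambda'\in\mathbb T$ such that
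$$\mathrm{Re}(\bar\lambda\varphi)\ge|\varphi|/4\quad\text{and}\quad\mathrm{Re}(\bar\lambda'u\varphi)\ge|\varphi|/4\qquad\text{on }V\cup\{0\}.$$

**Lemma 16.** *If $\varphi$ is aligned, then for every $m\ge s$ we can write*
$$[\varphi]_m=h+\int[\psi]_m\,d\nu(\psi).$$
*Here $h$ is an $m$-multiplier, and $\nu$ is a complex measure of total variation at most $3\cdot64^s$, supported on functions with $|\psi|^2\le(1-a/4)(|\varphi|^2+8a^2)$.*

PROOF. For a function $\psi$ and a constant $b$, the coefficient of $\xi^i$ in $[\psi+b\xi]_m(R)$ is
$$b^i\sum_{|T|\le m-i}x^T(R)\,\psi^T\,\psi(0)^{m-i-|T|}\binom{m-|R|}{m-i-|T|}.$$
This has degree at most $m-i$ as a function of $R$.

Define
$$\varphi_{\xi,\xi'}:=\varphi+a(\xi-1)\lambda+a(\xi'-1)\lambda'\bar u,\qquad[\varphi_{\xi,\xi'}]_m=\sum_{i,j}h_{ij}\,\xi^i\xi'^j.$$
Apply the preceding observation to $\varphi_{\xi,\xi'}$ and to $u\varphi_{\xi,\xi'}$. It shows that $h_{ij}$ has degree at most $m-i$, and that $u^Rh_{ij}$ has degree at most $m-j$. So $h:=\sum_{i,j\ge s}h_{ij}$ is an $m$-multiplier, and
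$$[\varphi]_m-h=\sum_{i<s,\ j\ge0}h_{ij}+\sum_{i\ge0,\ j<s}h_{ij}-\sum_{i,j<s}h_{ij}.$$

The sum of the first $s$ coefficients of a polynomial $p$ is the average of $p(\xi)\sum_{i<s}\xi^{-i}$ over $|\xi|=1/8$. The kernel has modulus at most $8^s$. We obtain a measure of total variation at most $2\cdot8^s+64^s$. It is supported on the functions $\varphi_{\xi,\xi'}$ in which each parameter equals $1$ or has modulus $1/8$, and at least one has modulus $1/8$.

For these parameters, alignment gives
$$|\varphi_{\xi,\xi'}|^2\le|\varphi|^2+2a|\varphi|\big(\tfrac18-\tfrac14\big)+\big(\tfrac94a\big)^2\le(1-a/4)(|\varphi|^2+8a^2).\qquad∎$$

### 5.2 Approximate certificates

**Lemma 17.** *Let $k$ exceed a suitable absolute constant. For all $f:V\to\mathbb T$ and $\gamma\in\mathbb T$, there are $k$-multipliers $h_1,\dots,h_n$ such that*
$$\Big\|\,|1-\gamma f^S|^2-\sum_i|h_i|^2\Big\|_*\le1.$$

PROOF. Put $f(0):=1$. Cut $\mathbb T$ into $32$ equal arcs. Partition $V$ into $M$ classes $V_j$ according to the arcs containing $u(v)$ and $f(v)$, and let $u_j,f_j$ be the midpoints of these arcs.

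Four points on the circle leave a gap of length at least $\pi/2$. So there is $\zeta_j\in\mathbb T$ such that $\zeta_j$, $\zeta_ju_j$, $\zeta_jf_j$ and $\zeta_ju_jf_j$ all have arguments in $[-3\pi/4,3\pi/4]$. Let $\varphi_j$ equal $1$ at $0$, equal $\zeta_j/\sqrt2$ on $V_j$, and vanish elsewhere.

For each of $\varphi_j$, $u\varphi_j$, $f\varphi_j$ and $uf\varphi_j$, the arguments of the nonzero values lie in an interval of length $13\pi/16$. Since $\cos(13\pi/32)>1/4$, both $\varphi_j$ and $f\varphi_j$ are aligned.

*A partition of unity.* Given $S\in\Omega$, mark its elements independently with probability $1/2$. Let $j$ be the first class with the most marks. Let $R$ be the set of unmarked elements of $S\cap V_j$, and put $U:=S\setminus R$ and $m:=k-|U|$.

With $p_j:=1-|\varphi_j|^2$, the probability of an outcome $(j,U)$, where $U\subseteq S$, is
$$\omega_j(\mathbf n(U))\ p_j^U\ \big|[\varphi_j]_m(S\setminus U)\big|^2.$$
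Here $\omega_j(\mathbf n(U))\in[0,1]$ is the probability that class $j$ wins with $|U\cap V_j|$ marks, when each other class $i$ has $|U\cap V_i|$ elements.

Let $b(S)$ be the probability that $m<\eta k$. It depends only on $\mathbf n(S)$, and it is zero if $|S|\le k/2$.

Suppose $|S|>k/2$. By Hoeffding's inequality, except with probability $2Me^{-2\eta^2k}$, the number of marks in every class is within $\eta k$ of its mean. The winning class then has at least $k/(4M)-\eta k=3\eta k$ marks. It therefore has at least $\eta k$ unmarked elements, and $m\ge|R|\ge\eta k$. By (13),
$$\big\|\,|1-\gamma f^S|^2\,b(S)\big\|_*\le8M(k+1)^Me^{-2\eta^2k}.\tag{14}$$

The remaining part, $|1-\gamma f^S|^2(1-b(S))$, equals
$$\sum_j\ \sum_{U\subseteq S,\ m\ge\eta k}\omega_j(\mathbf n(U))\,p_j^U\,\Big|[\varphi_j]_m(S\setminus U)-\gamma f^U[f\varphi_j]_m(S\setminus U)\Big|^2.\tag{15}$$

*Truncation.* In (15), replace $[\varphi_j]_m$ and $[f\varphi_j]_m$ by their multipliers from Lemma 16. This is possible since $m\ge\eta k\ge s$ for large $k$. The result is a sum of squared moduli of $k$-multipliers.

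To bound the change, fix $j$ and the vector $\mathbf n(U)$, and hence $m$. Expand the squared modulus. Its change is an integral of terms
$$\tau^U\,[\psi\bar\psi']_m(S\setminus U),\qquad\tau\in\{1,f,\bar f\}.$$
The measure does not depend on $U$ and has total variation at most $(2+6\cdot64^s)^2\le64^{2s+1}$.

Each of $\psi,\psi'$ is either $\varphi_j$, or $f\varphi_j$, or an error function from Lemma 16, and at least one is an error function. Therefore
$$|\psi\bar\psi'|\le(1-a/4)^{1/2}(|\varphi_j|^2+8a^2).$$
Apply (12) to $\tau p_j$ and $(1-a/4)^{-1/2}\psi\bar\psi'$, with $\kappa=1+8a^2$. After weighting by $p_j^U$ and summing over $U$, each term has norm at most
$$(1-a/4)^{m/2}(1+8a^2)^k\le e^{-a\eta k/8+8a^2k}=e^{-2^{-39}k}.$$
The total change thus has norm at most
$$M(k+1)^M\,64^{2s+1}\,e^{-2^{-39}k}.\tag{16}$$
Since $2c\ln64<2^{-39}$, both (14) and (16) tend to zero as $k\to\infty$. The bounds do not depend on $V$, $u$, $f$ or $\gamma$. ∎

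### 5.3 Removing the error

PROOF OF THEOREM 14. Let $L$ be a $(k-s)$-positive functional on $\mathbb R^\Omega$, extended complex-linearly. Define
$$\mu(F):=L\big(|1-\gamma_0u^S|^2F\big).$$
If $h$ is a $k$-multiplier, then $h-\gamma_0u^Sh$ has degree at most $k-s$. So $\mu(|h|^2)\ge0$.

Let $K$ be the maximum of $|\mu([\varphi]_k)|$ over all $\varphi$ with $|\varphi|\le1$. Then $|\mu(F)|\le K\|F\|_*$ for every $F$.

The quantity $\mu([\varphi]_k)$ is a homogeneous polynomial in the values of $\varphi$. By the maximum modulus principle, $K$ is attained at a $\mathbb T$-valued $\varphi$. After multiplying $\varphi$ by a constant in $\mathbb T$, we have $\mu([\varphi]_k)=K$. Write $[\varphi]_k(S)=\gamma f^S$, with $\gamma:=\varphi(0)^k$ and $f:=\varphi/\varphi(0)$. Lemma 17 gives
$$2\mu(1)-2K=\mu\big(|1-\gamma f^S|^2\big)\ge-K.$$
Hence $L(|1-\gamma_0u^S|^2)=\mu(1)\ge K/2\ge0$.

This holds for every $(k-s)$-positive $L$, and $\Sigma_{k-s}(\Omega)$ is closed. So (11) holds, and (4) completes the proof. ∎

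Corollaries 8 and 15 together give (2). We do not know whether $\rho(k)/k$ converges, and the gap between the two constants remains open. By Theorem 5, these questions are unchanged if graphs are replaced by arbitrary independence systems.
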